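# Contracting on Data Size and Privacy Budget in Federated Learning: A Quasi-Polynomial Approximation Scheme and Its Dimension Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—In differentially private federated learning (DPFL), a model owner pays data owners whose computation, communication, and privacy costs are hidden. Wu *et al.* derived the optimal contract when all data owners use the same privacy budget, in which case these costs merge into one number. We let the contract choose both the data size and the privacy budget, so that two marginal costs remain. We consider deterministic contracts, linear costs, additive contributions, and $n$ arbitrarily distributed types who may decline to participate. The tasks form either a finite list with arbitrary values or a rectangle with a rational value function of bounded degree. For inputs of length $L$, we compute a contract that earns a $1-\eta$ fraction of the optimal profit in time $(L/\eta)^{O(\eta^{-1}\log n)}$. No ordering, independence, concavity, or bounded-range assumption is needed, and the optimum can be $n$ times that of any uniform privacy budget. For finite task lists, we also locate the limit of such schemes. Unless P = NP, two marginal costs admit no fully polynomial scheme. With three, it is NP-hard to attain some fixed fraction, less than one, of the optimum.**

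***Index Terms*—Approximation scheme, differential privacy, federated learning, incentive mechanism, multidimensional contract.**

## I. Introduction

Federated learning lets a model owner train on data that stay on the devices of many data owners, and differential privacy limits what the uploaded models reveal. Participation still costs energy and leaves some privacy risk. The data owners must therefore be paid, although the model owner cannot observe their costs.

Wu *et al.* [1] treat this problem with a menu of contract items, each consisting of a data size and a reward. Their main result [1, Theorem 5 and (28)–(30)] determines the optimal menu for owners with private computation, communication, and privacy costs. It requires one privacy budget $\epsilon$ for everyone. All three costs are then affine in the data size, and the types can be sorted by a single marginal cost.

A uniform budget is restrictive, because an owner with a slow device and harmless data needs a different task from an owner with a fast device and sensitive data. Removing the restriction raises three difficulties. The types no longer have a common order, so the incentive constraints do not reduce to a chain. The objective is not concave. Finally, the profit may be tiny compared with the costs and may require a separate item for every type, so searching over small menus gives no relative guarantee.

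In this article, we overcome these difficulties by decomposing the plane of cost types. Our contributions are the following.

1) We give a deterministic quasi-polynomial approximation scheme for contracts that specify both the data size and the privacy budget (Theorem 1). It assumes finitely many types, linear costs, additive contributions, and the right to decline. It covers the performance formula of [1] on a rectangle, as well as any finite table of values. Costs may be arbitrarily correlated, and fixed costs may be private.
2) We show that a uniform budget can lose a factor equal to the number of types, even under the formula of [1]. This factor is tight (Theorem 2).
3) For tabulated values, we prove that two marginal costs are NP-hard to optimize and three are APX-hard (Theorem 3). Two is thus the largest dimension with a quasi-polynomial scheme, unless NP has quasi-polynomial algorithms. We also show that no relative guarantee is tractable if every type must be recruited (Corollary 1).

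Section II reviews earlier work, and Section III sets up the model. Section IV develops the algorithm. Section V analyzes its benefit and its limits, and Section VI concludes. The longer proofs are in the appendices.

## II. Related Works

### A. Incentive Mechanisms for Private Learning

The contracts in [1]–[3] handle several private costs by combining them into a one-dimensional type. Personalized privacy levels are priced in [4]–[6], where owners are distinguished by their privacy sensitivity. In particular, Fallah *et al.* [5] give a polynomial-time approximation scheme for locally private mean estimation with a scalar type and a regular prior. Their objective couples the owners, whereas ours is additive, as in [1]. These results do not cover two marginal costs acting on two separately chosen quantities.

### B. Multidimensional Screening and Pricing

Screening with a concave objective on a convex set of allocations is a convex problem [7]. With a finite set of tasks, our problem is instead a low-rank case of unit-demand envy-free pricing. The general pricing problem has a logarithmic approximation for unweighted buyers and is APX-hard [8], and stronger conditional hardness is known [9]. Approximation schemes exist for independent item values [10] and for commonly ordered items [11]. Neither property holds here.

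The closest result in form is that of Chalermsook *et al.* [12], whose buyers take the cheapest item meeting $d$ attribute thresholds. They obtain a quasi-polynomial scheme for $d=2$, NP-hardness for $d=3$, and APX-hardness for $d=4$. Their buyers do not trade attributes against money, as ours do. We know of no earlier subexponential scheme with relative error for deterministic screening of arbitrary two-dimensional linear types.

Several of our tools are borrowed. Rounding a menu after a proportional discount appears in [13] and [14]. Recursing on cheap separators of an unknown optimum is due to Adamaszek and Wiese [15]. Mustafa *et al.* [16] combine nets with planar separators for covering by halfspaces, and Marx and Pilipczuk [17] guess separators of an unknown Voronoi diagram. Our reduction uses the high and low buyers of [8] and geometrically separated budgets as in [9]. What we add is a decomposition of incentive constraints by virtual types, and a realization of the hard instances with only two or three marginal costs.

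## III. Incentive Model for DPFL

### A. Tasks and Costs

An owner who trains on $D>0$ samples with privacy budget $\epsilon>0$ has, by [1, (11)], the cost
$$(\theta-\tau)D+\frac{v}{\epsilon_{\max}}\,\epsilon D+\zeta. \tag{1}$$
Here $\theta$, $\tau$, and $v$ describe computation, communication, and privacy, and $\zeta$ is a fixed cost. We identify a *task* with the vector $x=(D,\epsilon D)$.

More generally, tasks are vectors in a *catalog* $\mathcal A\subset\mathbb R^r$. There are $n\ge2$ types. Type $i$ has probability $Q_i>0$ and incurs the cost $c_i\cdot x+\zeta_i$. Three cases are of interest.

- If $\epsilon$ is fixed, then $x=D$ and $r=1$, as in [1].
- If the contract chooses $\epsilon$, then $r=2$.
- If it also chooses an upload volume with a private unit cost, then $r=3$.

A completed task is worth $V(x)$ to the model owner. Substituting the Rényi order into [1, (6)] gives
$$V=a_0-\frac{a_1+a_2\epsilon}{\epsilon^2D},\qquad a_0,a_1,a_2>0. \tag{2}$$
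This function is not concave in $x=(D,y)$, since its Hessian has determinant $-4a_1^2/y^6$. We allow two kinds of catalog.

- A *finite catalog* lists the tasks and their values explicitly.
- A *rectangular catalog* lets $D$ and $\epsilon$ range over closed bounded intervals of positive numbers. Here $V$ is a ratio of polynomials of bounded degree whose denominator does not vanish on the rectangle. Formula (2) is an example.

All input numbers are rational, and $L$ is their total bit length.

### B. Data Owner and Model Owner Utilities

An *item* $\omega=(x,R)$ offers the reward $R$ for task $x$. Its *margin* is $\pi(\omega)=V(x)-R$. Type $i$ obtains the utility
$$R-c_i\cdot x-\zeta_i=s_i(x)-\pi(\omega),\qquad s_i(x):=V(x)-c_i\cdot x-\zeta_i. \tag{3}$$
We call $s_i(x)$ the *surplus*.

A *contract* $\Omega$ is a finite set of items, without lotteries. Each type chooses an item of greatest utility, or declines and receives zero. Ties are resolved in favor of the model owner. The outcome therefore satisfies individual rationality and incentive compatibility (IC).

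The profit $P(\Omega)$ is the expected margin per owner, where a declining owner contributes zero. Let $\mathrm{OPT}=\sup_\Omega P(\Omega)$. The contracts of [1] recruit every type. Those whose tasks lie in $\mathcal A$ are admissible here, so OPT is at least their profit.

Put $b_i=\max\{0,\max_{x\in\mathcal A}s_i(x)\}$. Type $i$ never yields a margin above $b_i$. If $b_i>0$, the single item that offers its best task at margin $b_i$ earns at least $Q_ib_i$. Hence
$$\max_iQ_ib_i\le \mathrm{OPT}\le\sum_iQ_ib_i. \tag{4}$$

## IV. Multidimensional Contract Design

Throughout this section, $r\le2$. We first restrict the items to a short list, then separate the IC constraints, and finally optimize by dynamic programming.

### A. Contract Conditions

*Lemma 1 (Short List):* Let $1/\lambda\ge8$ be an integer. In time polynomial in $L/\lambda$, one can compute a list $\mathcal L$ of items with nonnegative margins such that some $\Omega'\subseteq\mathcal L$ earns at least $(1-6\lambda)\mathrm{OPT}$, however ties are resolved.

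*Proof:* See Appendix A. ■

We identify an item $(x,R)$ with the affine function $\ell(z)=R-z\cdot x$, and write $N=|\mathcal L|$. To remove ties, choose distinct points $z_i$ such that, for all distinct $\ell,\ell'\in\mathcal L$,
$$\ell(z_i)\ne\ell'(z_i),\qquad \ell(c_i)>\ell'(c_i)\ \Rightarrow\ \ell(z_i)>\ell'(z_i). \tag{5}$$
One may take $z_i=c_i+(\xi_i,\xi_i^2)$, or $z_i=c_i+\xi_i$ if $r=1$, with small distinct $\xi_i>0$. Each difference in (5) is a nonzero polynomial of degree at most two in $\xi_i$, so polynomially many bits suffice.

*Definition 1 (Compatibility):* An *assignment* is a pair $(z,\ell)\in\mathbb R^r\times\mathcal L$. Two assignments $(z,\ell)$ and $(z',\ell')$ are *compatible* if
$$\ell(z)\ge\ell'(z)\quad\text{and}\quad\ell'(z')\ge\ell(z'). \tag{6}$$
A set is compatible if its members are pairwise compatible. The assignment $(z_i,\ell)$ is *real* if $\ell(c_i)\ge\zeta_i$ and $\pi(\ell)>0$. Its weight is $w(z_i,\ell)=Q_i\pi(\ell)$.

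Condition (6) is the pairwise IC condition of [1], stated for arbitrary points of the type space.

*Lemma 2:* A compatible set $O$ of real assignments has at most $n$ members, and its items form a contract with profit at least $w(O)$. Some such set $O^*$ has $w(O^*)\ge(1-6\lambda)\mathrm{OPT}$.

*Proof:* By (5) and (6), each $z_i$ occurs at most once in $O$, and its item is a best choice for type $i$. The other types contribute nonnegative margins.

For the second claim, give each type $i$ the item of $\Omega'$ that is largest at $z_i$, and let it accept if its utility is nonnegative. By (5), this is one way to resolve ties in Lemma 1. The accepted assignments with positive margin form $O^*$. ■

### B. Separation of the IC Constraints

*Lemma 3:*

1) An assignment compatible with $(z,g)$ and $(z',g)$ is compatible with $(z'',g)$ for every $z''$ between $z$ and $z'$.
2) Suppose that $z''$ lies strictly between $z$ and $z'$, and that $(z'',g)$ is compatible with both $(z,\ell)$ and $(z',\ell')$. Then $(z,\ell)$ and $(z',\ell')$ are compatible.

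*Proof:* Part 1 holds because the functions are affine. In part 2, the function $\ell-g$ is nonnegative at $z$ and nonpositive at $z''$, hence nonpositive at $z'$. Thus $\ell(z')\le g(z')\le\ell'(z')$. The other inequality is symmetric. ■

On a line, part 2 is [1, Lemma 5]. In the plane, there is usually no actual type between two given types, so we insert artificial ones.

Let $r=2$, and fix a triangle $T$ with all $z_i$ in its interior. Consider the lines through the sides of $T$ and all lines of the form $\{\ell=\ell'\}$ with $\ell,\ell'\in\mathcal L$. Let $\mathcal Z$ be the set of points of $T$ where two nonparallel such lines meet. The $O(N^5)$ members of $\mathcal Z\times\mathcal L$ are the *virtual assignments*.

For a set $X$ of virtual assignments, define a graph $\Gamma_X$. Its vertices are the real assignments that are compatible with every member of $X$. Two vertices are adjacent if they are incompatible.

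Fix an integer $k\ge3$ and put $K=3C^2k$, where $C$ is the absolute constant defined in Appendix B.

*Definition 2:* A pair $(X,O)$ is *valid* if $O\subseteq O^*$, the set $X$ consists of at most $K$ virtual assignments whose functions occur in $O^*$, and $X\cup O$ is compatible.

*Lemma 4 (Separation):* Let $(X,O)$ be valid with $|O|\ge2$. There is a set $Y$ of at most $K/3$ virtual assignments with the following properties.

1) The set $X\cup Y$ is compatible, and its functions occur in $O^*$.
2) The members of $O$ that are incompatible with some member of $Y$ have total weight at most $w(O)/k$. If $k\ge\sqrt n$, there are none.
3) Every connected component of $\Gamma_{X\cup Y}$ contains at most $\frac23|O|$ members of $O$. It is also a component of $\Gamma_{X'}$ for some $X'\subseteq X\cup Y$ with $|X'|\le K$.

*Proof:* See Appendix B. ■

Lemma 4 splits the problem into independent smaller problems at little cost. By its last assertion, the description of a subproblem does not grow when the splitting is repeated.

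### C. Near-Optimal Contract

A *block* is a connected component of some $\Gamma_X$ with $|X|\le2K$. Algorithm 1 stores one compatible set $S(U)\subseteq U$ for each block $U$.

**Algorithm 1** Contract Design for Data Size and Privacy Budget

```
Input: types, catalog, accuracy η, integer k ≥ 3
Output: a contract
1: compute the list of Lemma 1 with λ = 1/⌈12/η⌉
2: enumerate all blocks
3: for each block U, in order of increasing size, do
4:     S(U) ← {a heaviest assignment in U}
5:     for each set X of at most 2K virtual assignments do
6:         S ← union of S(U') over the components U' of Γ_X
               that are proper subsets of U
7:         if w(S) > w(S(U)) then S(U) ← S
8:     end for
9: end for
10: return the items in S(U), over all components U of Γ_∅
```

*Theorem 1 (Approximation Scheme):* Consider the model of Section III with a finite or rectangular catalog, and let $\eta\in(0,1)$.

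1) For $r=2$, Algorithm 1 runs in time $(L/\eta)^{O(k)}$ and returns a contract $\Omega$ of at most $n$ items with
$$P(\Omega)\ge(1-\eta/2)\,n^{-4/k}\,\mathrm{OPT}. \tag{7}$$
With a suitable $k$, it achieves $P(\Omega)\ge(1-\eta)\mathrm{OPT}$ in time
$$(L/\eta)^{O(\min\{\eta^{-1}\log n,\ \sqrt n\})}. \tag{8}$$
2) For $r=1$, a profit of at least $(1-\eta)\mathrm{OPT}$ is achieved in time polynomial in $L/\eta$.

*Proof:* See Appendix C. ■

The error in Theorem 1 is relative to the optimal profit, however small that profit is. For every fixed $\gamma>0$, inequality (7) also gives an $O(n^\gamma)$-approximation in polynomial time.

## V. Performance Analysis

### A. Comparison With a Uniform Privacy Budget

*Theorem 2:* Some contract with a single privacy budget always earns at least $\mathrm{OPT}/n$. Conversely, let $V$ be given by (2) on $(D,\epsilon)\in[1,2]^2$, with $a_0\ge3a_1+2a_2+1$. For every $n$, there are $n$ equally likely types with positive marginal costs and zero fixed cost such that $\mathrm{OPT}>0$ and every contract using at most $m$ budgets earns at most $(m/n)\mathrm{OPT}$.

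*Proof:* The first claim follows from the single item used in (4).

For the second, let $\phi(y)=a_0-a_1y^{-2}-a_2y^{-1}$, which is increasing and strictly concave. Choose distinct rationals $y_i\in[1,2]$ and a small $\xi>0$. Set
$$c_{i1}=\phi(y_i)-y_i\phi'(y_i)-\xi\ge1-\xi,\qquad c_{i2}=\phi'(y_i).$$
With $y=\epsilon D$, the surplus is
$$s_i=\xi-\big[\phi(y_i)+\phi'(y_i)(y-y_i)-\phi(y)\big]-(D-1)\big(c_{i1}+a_1y^{-2}\big).$$
Its maximum is $\xi$, attained at $(D,\epsilon)=(1,y_i)$, and the set $\{s_i\ge0\}$ shrinks to this point as $\xi\to0$. For small $\xi$, no budget therefore gives nonnegative surplus to two types. A contract with $m$ budgets earns at most $m\xi/n$. Offering all the tasks $(1,y_i)$ at margin $\xi$ earns $\xi$. ■

On these instances, Algorithm 1 with the parameter of (8) earns at least $(1-\eta)n$ times the profit of the uniform-budget contracts of [1], even when their budget is chosen optimally.

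### B. Impact of the Number of Marginal Costs

*Theorem 3 (Dimension Limit):* The following statements hold for finite catalogs, even when marginal costs are positive, the fixed cost is common, and $V$ is the restriction of an increasing concave function.

1) For $r=2$, finding a contract with profit at least $(1-\frac1{4n})\mathrm{OPT}$ is NP-hard. Under the exponential time hypothesis (ETH), it cannot be done in time $2^{o(\sqrt n)}L^{O(1)}$.
2) For $r=3$, there is a constant $\eta_0>0$ such that finding a contract with profit at least $(1-\eta_0)\mathrm{OPT}$ is NP-hard.

*Proof:* See Appendix D. ■

Under ETH, the $\sqrt n$ bound in (8) is thus optimal up to a logarithmic factor in the exponent. The hard instances use tabulated values and numbers of exponential magnitude, with polynomially many bits. We make no hardness claim for the particular formula (2).

### C. Impact of the Right to Decline

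*Corollary 1:* Suppose that every type must accept an item of nonnegative utility. For $r=2$ and finite catalogs, it is then NP-hard to decide whether the optimal profit is positive.

*Proof:* See Appendix D. ■

Any positive relative guarantee would decide this sign. Theorem 1 therefore cannot be extended to compulsory recruitment unless NP has quasi-polynomial algorithms.

## VI. Conclusion

We extended DPFL contract design from a uniform privacy budget to the joint choice of data size and budget. With finitely many types, linear costs, and voluntary participation, near-optimal deterministic contracts can be computed in quasi-polynomial time. For tabulated values, a third marginal cost makes the problem APX-hard. Our algorithm has large constants, and we have not evaluated it experimentally. Whether two marginal costs admit a polynomial-time approximation scheme remains open.

## Appendix A: Proof of Lemma 1

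If all $b_i$ vanish, the empty list suffices. Otherwise, for each type with $b_i>0$, compute a rational $\beta_i\in[b_i,2b_i]$ and set $h_i=\lambda^3\beta_i/n$. Write $s^+=\max\{s,0\}$. We need a set $\mathcal A'\subseteq\mathcal A$ of polynomial size such that every $x\in\mathcal A$ has a representative $x'\in\mathcal A'$ with
$$|s_i(x)^+-s_i(x')^+|\le h_i\quad\text{whenever } b_i>0. \tag{9}$$
For a finite catalog, take $\beta_i=b_i$ and $\mathcal A'=\mathcal A$.

For a rectangular catalog, we use cylindrical algebraic decomposition [18]. In a fixed number of variables, it partitions the space in polynomial time into cells on which given rational polynomials have constant sign. It provides a rational point in each full-dimensional cell, and it eliminates quantifiers in polynomial time.

Quantifier elimination gives $b_i$ as an algebraic number, and hence gives $\beta_i$. Next, omit any variable whose interval is a single point. Decompose the rectangle by the signs of the functions $s_i-th_i$, for integers $0\le t\le n/\lambda^3$, after clearing denominators. Every task lies in the closure of a full-dimensional cell, and $s_i^+$ varies by at most $h_i$ on that closure. The sample points of these cells therefore satisfy (9).

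Let $\mathcal L$ consist of all tasks in $\mathcal A'$, each offered at all the margins $th_i$ above.

Fix any contract $\Omega$. Call type $i$ *relevant* if $b_i>0$ and it accepts a task $x_i$ at a margin $\pi_i\ge\lambda\beta_i/n$. By (4), the other types contribute at most $2\lambda\,\mathrm{OPT}$ in total. A relevant type has $h_i\le\lambda^2\pi_i$. For each such type, put into $\Omega'$ the task $x_i'$ at the margin $\pi_i'$ obtained by rounding $(1-\lambda)\pi_i$ down to a multiple of $h_i$. Then
$$(1-\lambda-\lambda^2)\pi_i\le\pi_i'\le(1-\lambda)\pi_i. \tag{10}$$

Let $u_i\ge0$ be the old utility of a relevant type $i$. Since $s_i(x_i)\ge\pi_i>h_i$, inequalities (9) and (10) show that its own new item gives it at least
$$u_i+(\lambda-\lambda^2)\pi_i>0.$$
It therefore accepts some new item, say the one made for type $j$. By IC and $u_i\ge0$, we have $s_i(x_j)^+-\pi_j\le u_i$. That item thus gives it at most
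$$u_i+\lambda^2\pi_i+(\lambda+\lambda^2)\pi_j.$$
Comparing the two bounds yields $(1+\lambda)\pi_j\ge(1-2\lambda)\pi_i$. By (10),
$$\pi_j'\ge(1-2\lambda)(1+\lambda)\pi_j\ge(1-2\lambda)^2\pi_i\ge(1-4\lambda)\pi_i.$$

All new margins are nonnegative. Under every tie rule, $\Omega'$ therefore earns at least $(1-4\lambda)(P(\Omega)-2\lambda\,\mathrm{OPT})$. Since $\mathcal L$ has finitely many subsets, letting $P(\Omega)$ tend to OPT proves the lemma.

## Appendix B: Proof of Lemma 4

We use two known results.

*Nets* [19], [20, Theorem 2.1]. There is a constant $C_0\ge1$ with the following property. For every $m>1$, a finite set in $\mathbb R^3$ with positive rational weights has a subset of at most $C_0m$ points that meets every open halfspace carrying more than a $1/m$ fraction of the weight.

The cited theorem concerns unweighted points in general position. To obtain this form, replace each point by a tiny generic cluster whose size is proportional to its weight. Each of the finitely many subsets cut off by an open halfspace is strictly separable from its complement, so the corresponding clusters are still cut off by a halfspace.

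*Separators* [21]. A planar graph with $q$ vertices and nonnegative vertex weights has a set of at most $\sqrt{8q}$ vertices whose removal leaves no component with more than $2/3$ of the weight.

Put $C=\lceil6\sqrt{48(C_0+3)}\,\rceil$ and $m=(Ck)^2$. Since $k\ge3$, we have $K\le m$.

*Step 1: A coarse menu.* Regard each function occurring in $O$ as a point of $\mathbb R^3$, weighted by the total weight of its assignments in $O$. Take a net of these points with parameter $m$. If $k\ge\sqrt n$, take all of them, which is allowed because $n\le m$. Add the functions occurring in $X$, and call the resulting set $\mathcal R$. Then $|\mathcal R|\le(C_0+1)m$.

Let $u=\max_{g\in\mathcal R}g$. For fixed $z$, the condition $\ell(z)>u(z)$ defines an open halfspace of functions that misses the net. Consequently,
$$w\big(\{(z_i,\ell)\in O:\ell(z)>u(z)\}\big)\le w(O)/m\quad\text{for all }z. \tag{11}$$
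If $k\ge\sqrt n$, this set is empty.

*Step 2: A triangulation.* For large $y_0$, the polytope $\{(z,y):z\in T,\ u(z)\le y\le y_0\}$ has at most $|\mathcal R|+4$ facets. By Euler's formula, it has at most $3|\mathcal R|+6$ edges. Project its lower facets onto $T$ and triangulate them by diagonals. This gives a triangulation of $T$ with at most
$$6|\mathcal R|+12\le6(C_0+3)m$$
closed triangles, all with corners in $\mathcal Z$. On each triangle $\Delta$, the function $u$ equals some $g_\Delta\in\mathcal R$. Let $H$ be the planar graph whose vertices are the triangles, with two adjacent when they share a side.

Attach each member of $O$ to a triangle containing its point. Attach each $(z,g)\in X$ to a triangle $\Delta\ni z$ with $g_\Delta=g$. To see that such a triangle exists, note first that $g(z)=u(z)$, because $X\cup O$ is compatible. Moreover, $g$ occurs in some $(z_i,g)\in O^*$. By (5) and (6), it strictly exceeds every other function of $O^*$ at $z_i$. The convex set $\{g=u\}\cap T$ therefore has nonempty interior, and so it is a union of triangles.

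*Step 3: The set $Y$.* Apply the separator theorem to $H$ twice, once counting the attached members of $O$ and once counting those of $X$. Let $\mathcal S$ be the union of the two separators. Each component of $H-\mathcal S$ carries at most $\frac23|O|$ members of $O$ and at most $\frac23K$ members of $X$. Define
$$Y=\{(z,g_\Delta):\Delta\in\mathcal S,\ z\text{ a corner of }\Delta\}.$$
Then $|Y|\le6\sqrt{48(C_0+3)m}\le C^2k=K/3$.

Any two assignments $(z,g)$ with $g\in\mathcal R$ and $g(z)=u(z)$ are compatible. This proves property 1.

Every $(z_i,\ell)\in O$ satisfies $\ell(z_i)\ge u(z_i)$. It can thus conflict with $(z,g)\in Y$ only if $\ell(z)>u(z)$. By (11), the conflicting members weigh at most $|Y|\,w(O)/m\le w(O)/k$, and there are none if $k\ge\sqrt n$. This proves property 2.

*Step 4: The components.* Let $W\subseteq T$ be the union of the triangles in $\mathcal S$. By part 1 of Lemma 3, an assignment compatible with all of $Y$ is compatible with $(z,g_\Delta)$ whenever $z\in\Delta\in\mathcal S$.

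Suppose that a vertex $(z_i,\ell)$ of $\Gamma_Y$ has $z_i\in\Delta\in\mathcal S$. Then $\ell(z_i)=g_\Delta(z_i)$, so $\ell=g_\Delta$ by (5). This vertex is therefore isolated in $\Gamma_Y$. If it belongs to $\Gamma_{X\cup Y}$, it satisfies property 3 with $X'=Y$, since $1\le\frac23|O|$.

For a component $F$ of $H-\mathcal S$, let $T_F$ be the union of its triangles with $W$ removed. The triangles containing any given point induce a connected subgraph of $H$. Hence the sets $T_F$ are disjoint, and they partition $T\setminus W$ into finitely many relatively closed sets. A segment joining two different such sets must therefore meet $W$. Part 2 of Lemma 3 now gives the following fact.

$(*)$ Two assignments that are compatible with all of $Y$, and whose points lie in different sets $T_F$, are compatible with each other.

Every remaining component of $\Gamma_Y$ thus has all its points in a single $T_F$. It contains at most $\frac23|O|$ members of $O$, and the same holds for its subsets.

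Finally, let $X_F$ consist of the members of $X$ attached to triangles of $F$. Let $p$ be a vertex of $\Gamma_Y$ with its point in $T_F$. We claim that $p$ is compatible with every member $(z,g_\Delta)$ of $X\setminus X_F$, where $\Delta\notin F$ is the triangle to which that member is attached.

This was shown above if $\Delta\in\mathcal S$. Otherwise, take an interior point $z'$ of $\Delta$. It lies in some $T_{F'}$ with $F'\ne F$, and $(z',g_\Delta)$ is compatible with all of $Y$. By $(*)$, it is compatible with $p$. Letting $z'\to z$ proves the claim.

The graphs $\Gamma_{X\cup Y}$ and $\Gamma_{X_F\cup Y}$ therefore have the same vertices over $T_F$, and neither has an edge leaving this set of vertices. They have the same components there. Since $|X_F\cup Y|\le\frac23K+\frac13K=K$, property 3 follows.

## Appendix C: Proof of Theorem 1

Assignments in different components of one graph $\Gamma_X$ are compatible. By induction, every $S(U)$ is a compatible subset of $U$, and the union in step 10 is compatible. By Lemma 2, the returned contract has at most $n$ items and earns at least the weight of this union.

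There are $(N+1)^{O(k)}$ sets $X$, and each $\Gamma_X$ has at most $nN$ vertices. The running time is thus $(L/\eta)^{O(k)}$.

We claim that, if $(X,O)$ is valid and $O\neq\emptyset$ is contained in a component $U$ of $\Gamma_X$, then
$$w(S(U))\ge|O|^{-4/k}\,w(O). \tag{12}$$
We use induction on $|O|$. For $|O|=1$, the claim follows from step 4.

For $|O|\ge2$, take $Y$ from Lemma 4, and let $U_1,U_2,\dots$ be the components of $\Gamma_{X\cup Y}$ that meet $O$. Each $U_j$ lies in $U$, because $\Gamma_{X\cup Y}$ is an induced subgraph of $\Gamma_X$. It is a proper subset because it omits part of $O$. By properties 1 and 3, it is a component of some $\Gamma_{X_j}$ for which $(X_j,O\cap U_j)$ is valid.

Step 5 tries the set $X\cup Y$. The induction hypothesis and property 2 give
$$w(S(U))\ge\sum_j\big(\tfrac23|O|\big)^{-4/k}w(O\cap U_j)\ge\big(\tfrac32\big)^{4/k}\big(1-\tfrac1k\big)\,|O|^{-4/k}\,w(O).$$
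For $k\ge3$, we have $-\ln(1-\frac1k)\le\frac1{k-1}\le\frac{3}{2k}\le\frac4k\ln\frac32$. This proves (12). If $k\ge\sqrt n$, nothing is lost in property 2, and the same induction gives $w(S(U))\ge w(O)$.

Apply (12) with $X=\emptyset$ to the part of $O^*$ in each component of $\Gamma_\emptyset$. Since $6\lambda\le\eta/2$, summing proves (7). For $k\ge8\eta^{-1}\ln n$, we have $n^{-4/k}\ge1-\eta/2$. The choice $k=\max\{3,\lceil\min\{8\eta^{-1}\ln n,\sqrt n\}\rceil\}$ therefore proves (8).

For $r=1$, sort the points $z_i$. By part 2 of Lemma 3 and induction, assignments at increasing points are pairwise compatible whenever consecutive ones are. A heaviest compatible set is thus a heaviest path in an acyclic graph with at most $nN$ vertices. Lemmas 1 and 2 complete the proof.

## Appendix D: Proofs of Theorem 3 and Corollary 1

Let $G=(\mathcal V,\mathcal E)$ be a graph with independence number $\alpha$. Create one task for each vertex and one for each edge. Each type $i$ has a set $J_i$ of preferred tasks:

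- a vertex $v$ gives two types $v^+$ and $v^-$, both with the set $\{v\}$;
- an edge $e$ and an endpoint $v$ give a type $(e,v)$ with the set $\{e,v\}$.

Thus $n=2|\mathcal V|+2|\mathcal E|$. Put $M=8n$ and $P_0=|\mathcal V|+|\mathcal E|$.

*Step 1: Schedules.* A *schedule* in $\mathbb R^r$ is a joint ordering of the tasks and types, together with an affine function $g_j$ for each task and a point $q_i$ for each type. It must have polynomial bit length and satisfy three conditions.

- (S1) Each type follows its preferred tasks. Each $(e,v)$ comes after $v^+$ and before $v^-$.
- (S2) The functions $g_j$ with $j\in J_i$ vanish at $q_i$ and have linearly independent gradients. Every other task $j$ preceding $i$ has $g_j(q_i)<0$.
- (S3) Some vector $d\ge0$ has $d\cdot\nabla g_j<0$ for all $j$.

*Every graph has a schedule in $\mathbb R^3$.* Number the vertices, and separately the edges, from 1. For $z=(z^1,z^2,z^3)$, put
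$$g_v(z)=2vz^1-z^2-v^2,\qquad g_e(z)=e-z^3,\qquad d=(0,1,1),$$
where the superscripts on $z$ denote coordinates. List all vertex tasks first, and then the types $v^+$ at the points $(v,v^2,0)$. Next list the edges in order, each followed by its two types $(e,v)$ at $(v,v^2,e)$. End with the types $v^-$ at $(v,v^2,|\mathcal E|+1)$. The conditions hold because $g_v(u,u^2,\cdot)=-(u-v)^2$.

*Every planar graph has a schedule in $\mathbb R^2$.* By [22], one can draw its vertices in polynomial time as disjoint horizontal bars, so that each edge is a vertical segment joining its two bars and meeting no other bar. Sweep the drawing from left to right. At equal abscissas, process starts of bars, then edges, then ends of bars. A vertex is *live* from the start of its bar to the end.

We maintain a family of univariate affine functions and their maximum $F$. Initially there are two auxiliary functions, $-t$ and $t$, with the intervals $[-1,0]$ and $[0,1]$. They are not tasks, and they count as permanently live bars below and above all others. The invariant is that each live $v$ has a nondegenerate interval $I_v$ in whose interior its function $f_v$ is the unique maximum, and that these intervals are ordered as the bars are.

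To *insert* a task $j$ between consecutive live bars $u<v$, let $t_u$ and $t_v$ be the midpoints of their intervals. Let $f_j$ interpolate $F$ at these two points. By convexity, its slope lies strictly between those of $f_u$ and $f_v$. It exceeds $F$ on $(t_u,t_v)$ and is smaller than $F$ outside $[t_u,t_v]$. Add $f_j$ to the family, and keep the left half of $I_u$ and the right half of $I_v$. Set $g_j(t,y)=f_j(t)-y$.

The sweep acts as follows.

- When the bar of a vertex starts, insert its task between its two live neighbors, and give it the interval between the two midpoints. Then list its type $v^+$ at the point of the graph of $F$ above the midpoint of this interval.
- At an edge $e=uv$, the bars $u$ and $v$ are consecutive. Insert task $e$ between them. Then list $(e,u)$ and $(e,v)$ at $(t_u,F(t_u))$ and $(t_v,F(t_v))$.
- When the bar of $v$ ends, list $v^-$ at the point of the graph of $F$ above the midpoint of $I_v$.

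The invariant is preserved, and (S1)–(S3) hold with $d=(0,1)$. Every new point on the graph of $F$ is the midpoint of two earlier ones, so the bit length is polynomial.

*Step 2: From a schedule to an instance.* Let $p(\cdot)$ denote position in the schedule, and let $B\ge M$ be a large integer. Give task $j$ the surplus function $\sigma_j=B^{-p(j)}g_j$, and put $b_i=B^{-p(i)}$. Let $c_i=q_i+d_i$, where $d_i$ is the minimum-norm solution of
$$\nabla g_j\cdot d_i=B^{p(j)-p(i)},\qquad j\in J_i.$$
By (S1) and (S2), $\|d_i\|\le A_0/B$ for some $A_0$ of polynomial bit length that does not depend on $B$. For a sufficiently large $B$ of polynomial bit length,
$$\sigma_j(c_i)=b_i\quad(j\in J_i),\qquad \sigma_j(c_i)\le b_i/M\quad(j\notin J_i). \tag{13}$$
Indeed, an earlier task outside $J_i$ still has $g_j(c_i)<0$, and a later task has $\sigma_j(c_i)\le b_i|g_j(c_i)|/B$.

Write $\sigma_j(z)=V_j-z\cdot x_j$. This defines tasks and values with zero fixed cost, and $d\cdot x_j>0$ by (S3).

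To make the data positive, fix $\epsilon_0$ in the interior of the permitted budget range. Let $a=(1,\epsilon_0)$ or $a=(1,\epsilon_0,1)$, according to $r$, and put $Ax=(d\cdot x)a+\xi x$. For small $\xi>0$, this map is invertible, and each $Ax_j$ is positive with a budget close to $\epsilon_0$. For a large positive vector $h$, substitute
$$x_j\mapsto Ax_j,\qquad c_i\mapsto A^{-\top}c_i+h,\qquad V_j\mapsto V_j+h\cdot Ax_j.$$
All surpluses are unchanged, all marginal costs are positive, and the bit length remains polynomial. By (13), the values agree with the increasing concave function $x\mapsto\min_i(b_i+c_i\cdot x)$.

Give the types $v^-$ the weight $2/b_i$ and all other types the weight $1/b_i$. The probabilities $Q_i$ are proportional to these weights, and we measure profit in the unnormalized weights.

*Step 3: From an independent set to a contract.* Let $U$ be a maximum independent set. Designate one type for each task:

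- $v^-$ for a vertex $v\in U$;
- $v^+$ for a vertex $v\notin U$;
- some $(e,v)$ with $v\notin U$ for an edge $e$.

Offer each task at the margin $(1-1/M)b_i$, where $i$ is its designated type. This type obtains the utility $b_i/M$ from that task, and less from any task outside $J_i$. A designated type $(e,v)$ obtains negative utility from task $v$, whose margin is at least $(M-1)b_{(e,v)}$ by (S1). Every designated type thus takes its own task, and
$$\mathrm{OPT}\ge(1-1/M)(P_0+\alpha)\ge P_0+\alpha-\tfrac14. \tag{14}$$

*Step 4: From a contract to an independent set.* Fix a contract $\Omega$. Only the smallest margin offered for a task can be accepted, so we may assume that each task has at most one margin.

Call a type *productive* if it accepts a margin above $b_i/M$. By (13), its task is then in $J_i$ and its margin is in $(b_i/M,b_i]$. These intervals are disjoint, so each task has at most one productive type. The other types contribute at most $2n/M=1/4$ in total.

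Let $U$ be the set of vertices $v$ for which $v^-$ is productive, and let $e(U)$ count the edges inside $U$. For $v\in U$, the margin of task $v$ is at most $b_{v^-}\le b_{(e,v)}/M$. Type $(e,v)$ can then secure the utility $(1-1/M)b_{(e,v)}$, so it is not productive. Hence no edge inside $U$ has a productive type, and
$$P(\Omega)\le P_0+|U|-e(U)+\tfrac14. \tag{15}$$
Deleting one endpoint of each edge inside $U$ gives, in polynomial time, an independent set of size at least $P(\Omega)-P_0-\frac14$.

*Step 5: Hardness.* By (14) and (15), a contract with profit at least $(1-\eta)\mathrm{OPT}$ yields an independent set of size at least
$$\alpha-\eta(P_0+\alpha)-\tfrac12. \tag{16}$$

For planar $G$, take $r=2$ and $\eta=1/(4n)$. Since $P_0+\alpha\le n$, the quantity (16) exceeds $\alpha-1$, so the independent set is maximum. Finding such a set in a planar graph is NP-hard [23], and under ETH it cannot be done in time $2^{o(\sqrt{|\mathcal V|})}$ [24, Ch. 14]. As $n\le8|\mathcal V|$, part 1 follows.

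For cubic $G$, take $r=3$. Here $P_0=\frac52|\mathcal V|\le10\alpha$, so (16) is at least $\alpha-11\eta\alpha-\frac12$. If $11\eta\alpha<\frac12$, the independent set is maximum. Otherwise, its size is at least $(1-22\eta)\alpha$. Maximum independent set in cubic graphs is NP-hard to approximate within some constant factor [25], which proves part 2.

*Proof of Corollary 1:* Take the planar instance and an integer $\kappa$. By (14) and (15), OPT is at least $P_0+\kappa-\frac14$ if $\alpha\ge\kappa$, and at most $P_0+\kappa-\frac34$ otherwise.

Choose $\nu>0$ so that $\nu$ times the total weight is less than $\frac18$. Add a task of value zero whose vector is a small positive multiple of $a$, so that every type's surplus from it lies in $[-\nu,0)$. This task can be accepted only at a negative margin. Deleting all items with negative margin never lowers the profit, so OPT is unchanged. The optimum under compulsory recruitment is at most OPT.

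Conversely, take any contract with nonnegative margins. Raise all its rewards by $\nu$, and add the new task at margin $-\nu$. Every type can now obtain nonnegative utility, and every previously accepted item remains a best choice. Each type's margin falls by at most $\nu$. The compulsory optimum is therefore within $\frac18$ of OPT.

Under compulsory recruitment, subtracting a constant from all values changes no choice and shifts every profit equally. Choose this shift to be $P_0+\kappa-\frac12$. The new optimum is positive exactly when $\alpha\ge\kappa$. ■

## References

[1] M. Wu, D. Ye, J. Ding, Y. Guo, R. Yu, and M. Pan, "Incentivizing differentially private federated learning: A multidimensional contract approach," *IEEE Internet Things J.*, 2021, doi: 10.1109/JIOT.2021.3050163.

[2] Z. Xiong, J. Kang, D. Niyato, P. Wang, H. V. Poor, and S. Xie, "A multi-dimensional contract approach for data rewarding in mobile networks," *IEEE Trans. Wireless Commun.*, vol. 19, no. 9, 2020.

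[3] N. Ding, Z. Fang, and J. Huang, "Optimal contract design for efficient federated learning with multi-dimensional private information," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 1, 2021.

[4] P. Sun *et al.*, "Pain-FL: Personalized privacy-preserving incentive for federated learning," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 12, 2021.

[5] A. Fallah, A. Makhdoumi, A. Malekian, and A. Ozdaglar, "Optimal and differentially private data acquisition: Central and local mechanisms," 2022, arXiv:2201.03968.

[6] R. Xu, Y.-J. A. Zhang, and J. Huang, "JSAM: Privacy straggler-resilient joint client selection and incentive mechanism design in differentially private federated learning," 2026, arXiv:2602.21844.

[7] J.-C. Rochet and P. Choné, "Ironing, sweeping, and multidimensional screening," *Econometrica*, vol. 66, no. 4, 1998.

[8] V. Guruswami, J. D. Hartline, A. R. Karlin, D. Kempe, C. Kenyon, and F. McSherry, "On profit-maximizing envy-free pricing," in *Proc. SODA*, 2005.

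[9] P. Briest, "Uniform budgets and the envy-free pricing problem," in *Proc. ICALP*, 2008.

[10] R. Bowers, M. Garbea, E. Pountourakis, and S. Taggart, "Polynomial-time approximation schemes via utility alignment: Unit-demand pricing and more," 2025, arXiv:2506.20030.

[11] S. Chawla, R. Rezvan, Y. Teng, and C. Tzamos, "Pricing ordered items," 2021, arXiv:2106.04704.

[12] P. Chalermsook, K. Elbassioni, D. Nanongkai, and H. Sun, "Geometric pricing: How low dimensionality helps in approximability," 2012, arXiv:1202.2840.

[13] M.-F. Balcan, A. Blum, J. D. Hartline, and Y. Mansour, "Reducing mechanism design to algorithm design via machine learning," *J. Comput. Syst. Sci.*, vol. 74, no. 8, 2008.

[14] K. Madarász and A. Prat, "Sellers with misspecified models," *Rev. Econ. Stud.*, vol. 84, no. 2, 2017.

[15] A. Adamaszek and A. Wiese, "Approximation schemes for maximum weight independent set of rectangles," in *Proc. FOCS*, 2013.

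[16] N. H. Mustafa, R. Raman, and S. Ray, "QPTAS for geometric set-cover problems via optimal separators," 2014, arXiv:1403.0835.

[17] D. Marx and M. Pilipczuk, "Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams," in *Proc. ESA*, 2015.

[18] G. E. Collins, "Quantifier elimination for real closed fields by cylindrical algebraic decomposition," in *Automata Theory and Formal Languages* (LNCS 33). Springer, 1975.

[19] J. Matoušek, R. Seidel, and E. Welzl, "How to net a lot with little: Small ε-nets for disks and halfspaces," in *Proc. SoCG*, 1990.

[20] S. Har-Peled, H. Kaplan, M. Sharir, and S. Smorodinsky, "ε-nets for halfspaces revisited," 2014, arXiv:1410.3154.

[21] R. J. Lipton and R. E. Tarjan, "A separator theorem for planar graphs," *SIAM J. Appl. Math.*, vol. 36, no. 2, 1979.

[22] R. Tamassia and I. G. Tollis, "A unified approach to visibility representations of planar graphs," *Discrete Comput. Geom.*, vol. 1, 1986.

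[23] M. R. Garey, D. S. Johnson, and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theor. Comput. Sci.*, vol. 1, no. 3, 1976.

[24] M. Cygan *et al.*, *Parameterized Algorithms*. Springer, 2015.

[25] P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theor. Comput. Sci.*, vol. 237, 2000.
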